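# When Do Drifting Models Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drifting models (Deng et al., 2026) train a one-step generator by moving its samples along a kernel field that vanishes when model and data agree. This field is not a Wasserstein gradient, and it has been unknown whether following it leads to the data. We study the population dynamics on the torus, with the Gaussian or Laplace kernel, for the mean-shift field, the Sinkhorn proxy, and the doubly normalized algorithm used in practice. We prove three results. First, for every smooth positive target and initial density, drifting with a sufficiently small *fixed* bandwidth converges exactly to the target. Second, it stays close for all time to a Wasserstein gradient flow, which for the practical algorithm is that of the Jensen–Shannon divergence. Third, in dimension at least two and at every small bandwidth, there are smooth positive targets to which drifting fails to converge from a generic initial density. For these targets, no divergence decreases along all trajectories.

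## 1 Introduction

A drifting model is trained by attracting generated samples to the data, repelling them from one another, and regressing the generator on the displaced samples (Deng et al., 2026). The data distribution is a fixed point of this procedure. Gretton et al. (2026) showed that the procedure resembles a Wasserstein gradient flow (WGF) without being one, so the usual dissipation argument is unavailable. Two basic questions remain. Does drifting reach the data? Which divergence, if any, does it minimize?

Section 2 sets up the dynamics for three drifting fields, including the population form of Algorithm 2 of Deng et al. Section 3.1 gives the positive results. Once the bandwidth $\sigma$ is small enough for the target and the initial density, drifting converges with no smoothing bias. Neither density needs to be close to the other or to a reference measure. The trajectory also stays within $O(\sigma^2)$ of a WGF, uniformly in time. The normalization selects the divergence: Kullback–Leibler for mean shift, squared Hellinger for the Sinkhorn proxy, and Jensen–Shannon for Algorithm 2.

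Section 3.2 shows that the bandwidth must depend on the target. Structure at the scale of the kernel can make the data distribution an unstable equilibrium, to which generic trajectories do not converge. Section 4 treats finite samples and parametric generators. The main proofs are in the appendices.

**Related work.** The Gaussian mean-shift field is a difference of smoothed scores (Weber, 2023; Lai et al., 2026; Turan and Ovsjanikov, 2026). Identifiability for the Laplace kernel is due to Lee and Chun (2026). Franz et al. (2026), Gretton et al. (2026) and Stéphanovitch and Aamari (2026) show that various drifting fields are not Wasserstein gradients. These results do not decide whether the target is stable, or whether a Lyapunov function exists.

The closest convergence analysis is that of Stéphanovitch and Aamari (2026). At fixed bandwidth on the torus, they prove worst-case *lower* bounds, logarithmic for the Gaussian kernel and polynomial for the Laplace kernel. Their convergence theorems concern a different field, with a continuum of bandwidths, and targets close to the uniform or Gaussian law. Balasubramanian (2026) obtains conditional, time-averaged bounds on the drift of a particle system, and leaves distributional convergence open. We know of no earlier convergence theorem for fixed-bandwidth drifting with a general target.

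Replacing a score by a smoothed score goes back to Degond and Mustieles (1990). Agazzi et al. (2026) prove a quantitative heat-flow limit for a related equation. Our bootstrap in Appendix C follows the scheme that Chizat et al. (2026) used for local convergence of maximum mean discrepancy (MMD) flows. Here the energy has to be constructed, the estimates must be uniform in $\sigma$, and the Gaussian kernel needs a further argument.

## 2 The Population Dynamics of Drifting

### 2.1 Three drifting fields

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and extend measures periodically. Let $\mathcal D$ be the set of smooth, strictly positive probability densities. With the $C^\infty$ topology it is a Baire space.

Let $k$ be the probability density on $\mathbb R^d$ proportional to $e^{-|z|^2/2}$ (Gaussian, $\kappa=1$) or to $e^{-|z|}$ (Laplace, $\kappa=d+1$). With $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$, put
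$$
K\mu=k_\sigma*\mu,\qquad \Gamma\mu(x)=\frac1{\kappa\sigma^2}\int_{\mathbb R^d}k_\sigma(x-y)(y-x)\,\mu(dy),\qquad M[\mu]=\frac{\Gamma\mu}{K\mu}.
$$
Thus $M[\mu]$ is the mean-shift vector divided by $\kappa\sigma^2$, which fixes the unit of time. For a target $p$ and a model $q$, we consider
$$
V_q=Z\,\big(M[wp]-M[wq]\big),\qquad w=(Kq)^{-\theta},\tag{1}
$$
with the following choices.

| Field | $\theta$ | $Z$ |
|---|---|---|
| Mean shift | $0$ | $1$ |
| Sinkhorn proxy | $1/2$ | $K(wp)K(wq)/\sqrt{Kp\,Kq}$ |
| Algorithm 2 | $1/2$ | $2K(wp)K(wq)/(Kp+Kq)$ |

The second row is the field of Gretton et al. (2026, Section 3.2). For the third, take equal batch sizes. The geometric mean of the two softmaxes then has population form $k_\sigma(x-y)/\sqrt{(Kp+Kq)(x)\,Kq(y)}$, and cross-weighting gives (1) up to a constant.

Subtracting the two fractions in (1) gives
$$
V_q=-a\,(\Gamma-bK)\big(w(q-p)\big),\qquad a=\frac{Z}{K(wq)},\quad b=M[wp].\tag{2}
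$$
With exact regression and small steps, training follows
$$
\partial_tq_t+\nabla\cdot(q_tV_{q_t})=0.\tag{3}
$$
This equation defines a flow of homeomorphisms of $\mathcal D$ (Appendix A.1). Unless stated otherwise, every result below holds for both kernels and all three fields.

### 2.2 The limiting gradient flows

As $\sigma\to0$, we have $K\to I$ and $\Gamma\to\nabla$ on smooth functions. Writing $r=q/p$, the field tends to $-z(r)\nabla\log r$. This is the WGF velocity $-\nabla\,\delta\mathcal F_p/\delta q$ of the following functionals.

| Field | $z(r)$ | $\mathcal F_p(q)$ |
|---|---|---|
| Mean shift | $1$ | $\mathrm{KL}(q\Vert p)$ |
| Sinkhorn proxy | $r^{-1/2}$ | $2\int(\sqrt q-\sqrt p)^2$ |
| Algorithm 2 | $2/(1+r)$ | $4\,\mathrm{JS}(q,p)$ |

Here $\mathrm{JS}(q,p)=\frac12\mathrm{KL}(q\Vert\frac{p+q}2)+\frac12\mathrm{KL}(p\Vert\frac{p+q}2)$, whose first variation is $\frac12\log\frac{2r}{1+r}$. We denote the corresponding WGF by $\rho_t$:
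$$
\partial_t\rho=\nabla\cdot\big(p\,z(\rho/p)\nabla(\rho/p)\big),\qquad\rho_0=q_0.\tag{4}
$$

## 3 Convergence and Its Failure

### 3.1 Convergence at a fixed bandwidth

Let $\ell(t)=1+t$ for the Laplace kernel and $\ell(t)=\log(e+t)$ for the Gaussian kernel.

**Theorem 1 (Convergence).** *Let $d\ge1$, $p,q_0\in\mathcal D$ and $N\in\mathbb N$. There are $\sigma_0,c,C>0$ such that, for every $0<\sigma\le\sigma_0$ and $t\ge0$,*
$$
\|q_t-p\|_{C^N}\le Ce^{-ct}+C\sigma^N\ell(t)^{-N}.
$$

The bound decays exponentially down to a prescribed power of the bandwidth, and then continues to zero. Its slow tails are of the same types as the lower bounds of Stéphanovitch and Aamari (2026). For smooth positive data, they matter only below the level $\sigma^N$.

**Theorem 2 (Uniform gradient-flow limit).** *For $p,q_0\in\mathcal D$ there is $C$ such that, for all sufficiently small $\sigma$,*
$$
\sup_{t\ge0}W_2(q_t,\rho_t)\le C\sigma^2.
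$$

To leading order, Algorithm 2 therefore descends the objective of the original GAN (Goodfellow et al., 2014), without a discriminator.

The proof has three stages. The solution first follows (4) into a neighbourhood of $p$ (Appendix B). Energy estimates near $p$ then give convergence for the Laplace kernel, and control the Gaussian flow for a time $1/\sigma$ (Appendix C). By then the error is a high power of $\sigma$, and two energies built from $K$ and $K^{-1}$ finish the Gaussian case (Appendix D).

### 3.2 Targets that repel

**Theorem 3 (Generic non-convergence).** *Let $d\ge2$, or let $d=1$ with the Gaussian kernel. Let $O$ be a nonempty weakly open set of probability measures. For every sufficiently small $\sigma$, there is a nonempty open subset of $\mathcal D$, contained in $O$, each of whose elements $p$ has the following property. For some $\varepsilon_*>0$ and a residual set of $q_0\in\mathcal D$,*
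$$
\limsup_{t\to\infty}W_1(q_t,p)\ge\varepsilon_*.
$$

The proof is in Appendix E. Bad targets thus approach every distribution as $\sigma\to0$, and no small bandwidth works for all smooth data.

**Corollary 4 (No Lyapunov function).** *Take $p$ and $\sigma$ as in Theorem 3. Let $\mathcal F\ge0$ be weakly lower semicontinuous on probability measures, vanish only at $p$, and tend to $0$ as $q\to p$ in $C^\infty$. Then $\mathcal F(q_t)>\mathcal F(q_0)$ for some $q_0\in\mathcal D$ and $t>0$.*

*Proof.* By compactness, $\mathcal F$ has a positive lower bound on $\{W_1(\cdot,p)\ge\varepsilon_*/2\}$. A residual set is dense, so it contains a $q_0$ with $\mathcal F(q_0)$ below this bound. ∎

Hence drifting is not in general a gradient flow of such a divergence, in any geometry. Gretton et al. (2026) noted that the dissipation of $\mathrm{KL}(Kq\Vert Kp)$ asserted by Cao et al. (2026) had not been established. By Corollary 4, it is false on the torus.

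**A toy example.** Take the mean-shift field with $\sigma=1$ on the line. Let $p$ have heavy atoms at $\pm D$ and light atoms at $\pm1$, and let $q$ have both light atoms shifted slightly to the right. Seen from $+1$, the local barycentre lies far to the right. The other light atom has come closer and gained weight, so the model's barycentre moves left, and repulsion from it points right. The same sign appears at $-1$. This effect grows with $D$ and overcomes the restoring force.

## 4 Extensions

**Finite samples.** Replace $p$ and $q_0$ by empirical measures $\hat p$ and $\hat q_0$. Move the particles by Euler steps of size $\eta$, keeping self-interactions. At fixed $\sigma$ the field is Lipschitz in $(x,p,q)$ (Appendix A.1), so Grönwall's lemma gives
$$
W_1(\hat q_t,q_t)\le C_\sigma e^{C_\sigma t}\big(\eta+W_1(\hat p,p)+W_1(\hat q_0,q_0)\big).
$$
By Theorem 1, the particle algorithm is consistent at any fixed $\sigma\le\sigma_0$ when the sample sizes grow, $\eta\to0$, and $t\to\infty$ slowly enough.

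**Parametric generators.** For a generator $f_\vartheta$, gradient flow on the stop-gradient loss is, up to a positive factor, $\dot\vartheta=\mathbb E[\partial_\vartheta f_\vartheta\cdot V_{q_\vartheta}(f_\vartheta)]$. Theorem 1 cannot extend to all well-specified generators.

**Proposition 5.** *Take the Gaussian mean-shift field, any $\sigma>0$, and any non-uniform $p\in\mathcal D$. There is a smooth $\varphi$ such that, for $f_\vartheta(\epsilon)=\epsilon+\vartheta\nabla\varphi(\epsilon)$ with $\epsilon\sim p$, the true parameter $\vartheta=0$ is repelling.*

*Proof.* Put $g=1/Kp$ and $h=-\nabla\cdot(p\nabla\varphi)$, which can be any smooth mean-zero function. Then $\dot\vartheta=-\vartheta\int gh\,Kh+O(\vartheta^2)$. Choose $\eta\ne0$ with $\hat g(\eta)\neq0$. On the Fourier modes $\xi$ and $\xi+\eta$, the Hermitian part of $gK$ has determinant
$$
\hat g(0)^2\hat K(\xi)\hat K(\xi+\eta)-\tfrac14|\hat g(\eta)|^2\big(\hat K(\xi)+\hat K(\xi+\eta)\big)^2.
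$$
This is negative when $\xi$ is a large multiple of $\eta$, because $\hat K(\xi+\eta)/\hat K(\xi)\to0$. The real or imaginary part of a negative direction gives $\int gh\,Kh<0$. ∎

**Scope.** The threshold $\sigma_0$ depends on $p$, $q_0$ and $N$, and we have not made it explicit. The distance $\varepsilon_*$ may be small. We do not treat convergence on unbounded domains or to singular targets, feature encoders, or sums over several bandwidths.

## A Preliminaries

In Appendices A–D, $0<\sigma\le1$. Constants may depend on $d,p,q_0$ and Sobolev indices, but not on $\sigma$ or $t$ unless indicated.

Frequencies are $\xi\in2\pi\mathbb Z^d$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, $\Lambda=(1-\Delta)^{1/2}$ and $\langle u,v\rangle_s=\langle\Lambda^su,\Lambda^sv\rangle_{L^2}$, with norm $\|\cdot\|_s$. Functions of $\xi$ act as Fourier multipliers. We use Moser's inequalities for $s\ge0$:
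$$
\|uv\|_s\lesssim\|u\|_\infty\|v\|_s+\|v\|_\infty\|u\|_s,\qquad\|F(u)\|_s\lesssim1+\|u\|_s.
$$
The second holds when $u$ takes values in a fixed compact set near which $F$ is smooth.

We have $\Gamma=\nabla G$, where
$$
\hat K=\hat G=e^{-\sigma^2|\xi|^2/2}\ \ \text{(Gaussian)},\qquad \hat K=\langle\sigma\xi\rangle^{-d-1},\quad \hat G=\langle\sigma\xi\rangle^{-d-3}\ \ \text{(Laplace)}.
$$
This follows from $\widehat{zk}=i\nabla\hat k$. The companion kernel $G$ appears in Franz et al. (2026) and Lee and Chun (2026).

### A.1 Well-posedness

Fix $\sigma$. The periodized kernels of $K$ and $\Gamma$ are Lipschitz, and the first is bounded below. So $V$ is bounded and Lipschitz in $(x,p,q)$, with $W_1$ on measures. Picard iteration along characteristics (Dobrushin, 1979) gives a unique solution for $t\in\mathbb R$, continuous in $q_0$ for $W_1$. Its density stays bounded above and below on bounded time intervals.

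Both $K$ and $\Gamma$ gain a derivative, so $\|V\|_{s+1}\le C(\sigma,\|q\|_\infty)\|q\|_s$. Apply the transport estimate
$$
\tfrac d{dt}\|q\|_s\lesssim\|\nabla V\|_\infty\|q\|_s+\|q\|_\infty\|V\|_{s+1}
$$
to the iterates. It bounds every Sobolev norm on bounded intervals. By interpolation, the time-$t$ maps are homeomorphisms of $\mathcal D$.

### A.2 Weights

Call $\mu>0$ *moderate* if $\mu(\xi)\le C\mu(\eta)\langle\xi-\eta\rangle^C$ for $\xi,\eta\in\mathbb R^d$, uniformly in $\sigma$. Sums, products and reciprocals of moderate weights are moderate. Let $\iota=1$ for the Gaussian kernel and $\iota=0$ for the Laplace kernel, and set
$$
\lambda=\langle\xi\rangle\hat G^{1/2}+\iota\sigma,\qquad\omega=1+\lambda,\qquad\beta=\langle\xi\rangle^{-1}+\sigma^{1/2}.
$$

**Lemma 6.** *These weights are moderate, and*
$$
\hat K+|\nabla(\xi\hat G)|+\sigma|\xi|\hat G\lesssim\hat G^{1/2}\le\omega/\langle\xi\rangle\lesssim1,\qquad|\nabla(\xi\hat G^{1/2})|\lesssim1,\tag{5}
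$$
$$
\hat K+\langle\xi\rangle|\nabla\hat K|+\langle\xi\rangle\hat G+|\nabla(|\xi|^2\hat G)|+\sigma|\xi|^2\hat G\lesssim\beta\lambda^2.\tag{6}
$$

*Proof.* For the Laplace kernel, use Peetre's inequality together with $\langle\xi\rangle|\nabla\hat K|\lesssim\hat K$, $\langle\xi\rangle|\nabla\hat G|\lesssim\hat G$ and $\hat K=\langle\sigma\xi\rangle^2\hat G\le\hat G^{1/2}$.

For the Gaussian kernel, (5) follows by scaling. If $|\xi|\ge\sigma^{-3/2}$, the left side of (6) is $O(\sigma^3)$ while $\beta\lambda^2\ge\sigma^{5/2}$. Otherwise $|\nabla\hat G|\le\sigma^{1/2}\hat G$, which gives (6).

To see that $\lambda$ is moderate, consider three cases. If $|\xi|\ge\sigma^{-3/2}$, then $\lambda(\xi)\lesssim\sigma\le\lambda(\eta)$. If $|\xi-\eta|\ge\sigma^{-1/2}$, use $\sigma\le\lambda\lesssim1/\sigma$. In the remaining case $\hat G(\xi)\asymp\hat G(\eta)$. ∎

Let $\mu,\nu$ be moderate, let $m$ be a multiplier with $|\nabla m|\lesssim\nu$, and let $g$ be smooth. Young's inequality for Fourier series gives
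$$
\|\mu(gv)\|_0\lesssim\|g\|_j\|\mu v\|_0,\qquad\|\mu[m,g]v\|_0\lesssim\|g\|_j\|\mu\nu v\|_0,\tag{7}
$$
with $j$ depending only on $d$ and the weights.

Fix a large integer $n=n(d)\ge d+1$. For $s\ge1$ and $\mu\in\{1,\omega,\langle\xi\rangle/\omega\}$, the same argument gives
$$
\|\mu(uv)\|_s\lesssim\|u\|_n\|\mu v\|_s+\|v\|_n\|\mu u\|_s,\tag{8}
$$
$$
\|\Lambda^s(uv)-u\Lambda^sv-v\Lambda^su\|_1\lesssim\|u\|_n\|v\|_s+\|v\|_n\|u\|_s.\tag{9}
$$
Indeed, when $|\eta|\le|\xi|$ we have $\langle\xi+\eta\rangle^s\mu(\xi+\eta)\lesssim\langle\xi\rangle^s\mu(\xi)\langle\eta\rangle^{C(d)}$ and $|\langle\xi+\eta\rangle^s-\langle\xi\rangle^s-\langle\eta\rangle^s|\lesssim\langle\xi\rangle^{s-1}\langle\eta\rangle$. From (9) and integration by parts,
$$
\langle u,\nabla\cdot(uV)\rangle_s=-\langle\nabla\Lambda^su,u\Lambda^sV\rangle+O\big(\|V\|_n\|u\|_s^2+\|u\|_n\|V\|_s\|u\|_s\big).\tag{10}
$$

For a given $s$, put $\|u\|_Y=\|\omega u\|_s$ and $\|u\|_X=\|\omega^{-1}u\|_{s+1}$. Up to constants, both lie between $\|u\|_s$ and $\|u\|_{s+1}$. By (5),
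$$
\|Ku\|_{s+1}+\|\Gamma u\|_X\lesssim\|u\|_Y,\qquad|\langle u,\nabla\cdot W\rangle_s|\le\|u\|_Y\|W\|_X.\tag{11}
$$

### A.3 Bounds on the field

Let $s_0=n+3$. Call $q\in\mathcal D$ *admissible* if $q\ge1/C_*$ and $\|q\|_{s_0}\le C_*$, where $C_*$ is fixed in Appendix B. Write $h=q-p$, and let bars denote values at $q=p$. By (2), the linearized field is
$$
V^{\rm lin}[h]=-\bar a(\Gamma-\bar bK)(\bar wh).
$$

**Lemma 7.** *Let $s\ge s_0$.*

*(i) If $q$ is admissible, then $w,K(wp),K(wq),Z,a$ are bounded below, bounded in $H^{s_0}$, and $O(\|q\|_Y)$ in $H^{s+1}$. Moreover $\|V\|_n\lesssim1$ and $\|V\|_X\lesssim\|q\|_Y$.*

*(ii) If $\|h\|_{s_0}$ is small enough, then*
$$
\|V\|_n\lesssim\|h\|_{s_0},\quad\|V\|_X\lesssim\|h\|_Y,\quad\|V-V^{\rm lin}\|_n\lesssim\|h\|_{s_0}^2,\quad\|V-V^{\rm lin}\|_X\lesssim\|h\|_{s_0}\|h\|_Y.
$$

*Proof.* For (i), note that $\|q\|_Y\ge1$. Apply (11), (8) and Moser's inequalities successively to $Kq$, $w$, $wp$, $wq$ and the terms of (1).

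The same upper bounds, with $1+\|h\|_Y$ in place of $\|q\|_Y$, hold for complex $h$ with $\|h\|_{s_0}\le\delta_0$. This is because all denominators stay close to their positive values at $h=0$. So $\zeta\mapsto V_{p+\zeta h}$ is holomorphic for $|\zeta|<R=\delta_0/\|h\|_{s_0}$ and vanishes at $0$. It is $O(1)$ in $H^n$ and $O(R\|h\|_Y)$ in $X$. For $R\ge2$, Cauchy's estimates at $\zeta=1$ give (ii). ∎

## B Following the Gradient Flow

In terms of $r=\rho/p$, equation (4) reads
$$
\partial_tr=\nabla\cdot(z(r)\nabla r)+z(r)\nabla\log p\cdot\nabla r.
$$
The maximum principle keeps $r$ between its initial bounds, so the equation is uniformly parabolic. Such an equation, with smooth periodic coefficients and data, has a global smooth solution whose derivatives of each order are bounded uniformly in time. This follows from the Hölder and Schauder estimates on unit time intervals (Ladyzhenskaya et al., 1968, Chapters IV–V). Fix $C_*$ so that $p$ and all $\rho_t$ satisfy the admissibility bounds with $C_*/2$.

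**Lemma 8.** *For every $s$, $\|\rho_t-p\|_s\to0$. If $q$ is admissible on $[0,t]$, then $\|q_t-\rho_t\|_{-1}\lesssim\sigma^2$.*

*Proof.* Let $A=-\nabla\cdot(p\nabla)$ and $\Phi'=z$, so that $\partial_t\rho=-A\Phi(\rho/p)$. We have
$$
\|(K-I)u\|_j+\|(G-I)u\|_j\lesssim\sigma^2\|u\|_{j+2}.
$$
Hence an admissible solution of (3) solves the same equation up to $O(\sigma^2)$ in $H^{-1}$. For $e=q-\rho$, we have $\langle e,A^{-1}e\rangle\asymp\|e\|_{-1}^2$ and
$$
\tfrac12\tfrac d{dt}\langle e,A^{-1}e\rangle=-\langle e,\Phi(q/p)-\Phi(\rho/p)\rangle+O(\sigma^2\|e\|_{-1})\le-c\|e\|_0^2+C\sigma^2\|e\|_{-1}.
$$
This proves the second claim. With $p$ in place of $q$ there is no error term, so $\rho_t\to p$ in $H^{-1}$. Interpolation gives the first claim. ∎

**Lemma 9.** *For $s\ge s_0$, an admissible solution satisfies $\frac d{dt}\|q\|_s^2\lesssim\|q\|_s^2$.*

*Proof.* Let $S=\|q\|_Y$. Call a function *good* if it is $O(1)$ in $L^\infty$ and $O(S)$ in $H^{s+1}$. Products of good functions are good.

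We claim that $\Gamma(wv)-w\Gamma v-Kv\,\Gamma w$ is good for $v\in\{p,q\}$. Let $\xi$ and $\eta$ be the frequencies of $w$ and $v$, and let $m(\xi)=i\xi\hat G(\xi)$. The bilinear symbol is
$$
m(\xi+\eta)-m(\eta)-\hat K(\eta)m(\xi).
$$
It is $O(|\eta|)$, because $m$ is Lipschitz, $|m|\lesssim1/\sigma$ and $1-\hat K(\eta)\lesssim\sigma|\eta|$. By (5) it is also $O(\langle\xi\rangle^{C(d)}\omega(\eta)/\langle\eta\rangle)$. Use the first bound when $|\eta|\le|\xi|$ and the second otherwise. The $H^{s+1}$ norm is then $O(\|w\|_{s+1}\|v\|_n+\|w\|_n\|v\|_Y)=O(S)$, proving the claim.

The function $g=Kp/K(wp)-Kq/K(wq)$ is good. Both of its terms equal $1/w+O(\sigma^2)$, so $\|g\|_\infty\lesssim\sigma$. Since $\sigma\|\Gamma w\|_{s+1}\lesssim\|w\|_{s+1}$, the product $g\,\Gamma w$ is good. Substituting in (1) gives
$$
V=-aw\,\Gamma q+\text{good}.
$$
Put $u=\Lambda^sq$ and $\alpha=qaw\ge c$. By (9), $\Lambda^sV=-aw\,\Gamma u+O_{H^1}(S)$. By (10),
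$$
\tfrac12\tfrac d{dt}\|q\|_s^2=-\langle\alpha\nabla u,G\nabla u\rangle+O(S\|q\|_s).
$$
By (5) and (7),
$$
G^{1/2}(\alpha\nabla u)-\alpha G^{1/2}\nabla u=[G^{1/2}\nabla,\alpha]u-G^{1/2}(u\nabla\alpha)=O_{L^2}(\|u\|_0).
$$
The derivative is therefore at most $-c\|G^{1/2}\nabla u\|_0^2+CS\|q\|_s$. Since $S\lesssim\|q\|_s+\|G^{1/2}\nabla u\|_0$, Young's inequality concludes. ∎

Fix $T$ and $s\ge s_0$. Up to time $T$, and as long as $q$ is admissible, Lemma 9 bounds it in $H^{s+1}$. Interpolating with Lemma 8 shows that $q-\rho$ tends to zero in $H^s$, so admissibility cannot be lost when $\sigma$ is small. Hence
$$
\sup_{t\le T}\|q_t-\rho_t\|_s\to0\qquad\text{as }\sigma\to0.\tag{12}
$$

## C Estimates Near the Target

Let $Lh=-\nabla\cdot(pV^{\rm lin}[h])$. Up to $O(\sigma^2)$ in every $C^j$, we have $\bar w=p^{-\theta}$, $\bar a=p^{\theta-1}$ and $\bar b=(1-\theta)\nabla\log p$. So for every $j\in\mathbb Z$,
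$$
\|(L-L_0)h\|_{j-4}\lesssim\sigma^2\|h\|_j,\qquad L_0h=\nabla\cdot(p\nabla(h/p)).
$$

The operator $L_0$ is elliptic, nonpositive and self-adjoint in $L^2(dx/p)$, with kernel spanned by $p$. On mean-zero functions, $e^{tL_0}$ therefore decays exponentially in every $H^j$. For a projection $P$ onto finitely many Fourier modes, define
$$
\mathcal Q(u,v)=2\int_0^\infty\langle Pe^{tL_0}u,Pe^{tL_0}v\rangle\,dt.\tag{13}
$$
This form is symmetric, nonnegative, and bounded on the mean-zero part of every $H^{-j}$. It satisfies $\mathcal Q(u,L_0u)=-\|Pu\|_0^2$.

**Lemma 10.** *For each $s\ge0$ there is an inner product $(\cdot,\cdot)_s=\langle\cdot,\cdot\rangle_s+C_1\mathcal Q$, independent of $\sigma$, such that for small $\sigma$ and mean-zero $h$,*
$$
(h,Lh)_s\le-c\|\lambda h\|_s^2+\iota\sigma^2\|h\|_s^2.
$$

*Proof.* Call an operator $R$ *negligible* if $\|\mu Ru\|_0\lesssim\|\mu\beta\lambda^2u\|_0$ for every moderate $\mu$. This class is stable under multiplication by smooth functions on either side, and under conjugation by $\Lambda^s$. By (6) and (7), it contains $K$, $\nabla G$, $\sigma\Delta G$, and the commutators of $\nabla K$ and $\Delta G$ with smooth functions.

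Since $p\bar a\bar w=1+O(\sigma^2)$, we obtain, modulo negligible operators,
$$
L\equiv\Delta G-v\cdot\nabla K,\qquad v=p\bar a\bar w\bar b.
$$
The same formula holds for $\Lambda^sL\Lambda^{-s}$, because $[\Lambda^s,v]\Lambda^{-s}\cdot\nabla K$ is negligible. The symmetric part of $v\cdot\nabla K$ is $\frac12\sum_i[v_i,\partial_iK]$, which is negligible too. Taking $\mu=1/\lambda$ gives
$$
\langle h,Lh\rangle_s\le-\|G^{1/2}\nabla h\|_s^2+C\|\lambda h\|_s\|\beta\lambda h\|_s.
$$
For $\xi\ne0$ we have $|\xi|^2\hat G\ge\lambda^2/4-\iota\sigma^2$. For small $\sigma$, the weight $\beta$ is small outside a fixed finite set of frequencies. Thus, for suitable $P$ and $C_1$,
$$
\langle h,Lh\rangle_s\le-\tfrac18\|\lambda h\|_s^2+\iota\sigma^2\|h\|_s^2+C_1\|Ph\|_0^2.
$$
Finally, $\mathcal Q(h,Lh)=-\|Ph\|_0^2+O(\sigma^2\|h\|_{-j}^2)$ for every $j$. For large $j$ we have $\|h\|_{-j}\lesssim\|\lambda h\|_0$, since $\lambda$ is moderate and $\lambda(0)\ge1$. So the error is absorbed. ∎

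**Proposition 11.** *Let $s\ge4s_0$. For every sufficiently small $\delta$ and $\sigma$, if $(h_0,h_0)_s\le\delta^2$, then $\|h_t\|_s\le2\delta$ and*
$$
\|h_t\|_0\lesssim\delta\big(e^{-ct}+\sigma^s(1+t)^{-s/(d+1)}\big)
$$
*for all $t\ge0$ with the Laplace kernel. With the Gaussian kernel, $\|h_t\|_s\le2\delta$ and $\|h_t\|_0\lesssim\delta(e^{-ct}+\sigma^s)$ for $t\le1/\sigma$.*

*Proof.* Work on the maximal subinterval on which $(h,h)_s\le4\delta^2$. Write
$$
\partial_th=Lh+\mathcal N,\qquad\mathcal N=-\nabla\cdot(hV)-\nabla\cdot\big(p(V-V^{\rm lin})\big).
$$
Lemma 7(ii), (7), (10) and (11) give $\|\mathcal N\|_0\lesssim\|h\|_{s_0}^2$ and $|(h,\mathcal N)_s|\lesssim\|h\|_{s_0}\|h\|_Y^2$. Put $y=(h,h)_0$. Since $\|h\|_Y\le\|h\|_s+\|\lambda h\|_s$, Lemma 10 yields, for small $\delta$,
$$
\tfrac d{dt}(h,h)_s\le C(\|h\|_{s_0}+\iota\sigma^2)(h,h)_s,\tag{14}
$$
$$
y'\le-c\|\lambda h\|_0^2+C\iota\sigma^2y+C\delta y\,(y/\delta^2)^{1/4}.\tag{15}
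$$
In (15) we used the interpolation bound $\|h\|_{s_0}\lesssim y^{3/8}\delta^{1/4}$.

Let $y_*=C_2\delta^2\sigma^{2s}$ and $R=\max\{1,(y_*/y)^{1/(2s)}\}$. The frequencies above $R/\sigma$ contribute at most $4\delta^2(\sigma/R)^{2s}$ to $\|h\|_0^2$. This is at most half of it if $C_2$ is large.

For the Laplace kernel, $\lambda^2\gtrsim R^{-d-1}$ on the remaining frequencies. So
$$
\|\lambda h\|_0^2\gtrsim y\min\{1,(y/y_*)^\gamma\},\qquad\gamma=\frac{d+1}{2s}\le\frac18.
$$
As $y,y_*\lesssim\delta^2$, this absorbs the last term of (15). We get $y'\le-cy\min\{1,(y/y_*)^\gamma\}$. Distinguishing whether $y(t/2)>y_*$ gives $y\lesssim\delta^2e^{-ct/2}+y_*(1+t)^{-1/\gamma}$.

For the Gaussian kernel, the same argument with $R=1$ gives $y'\le-cy$ whenever $y\ge y_*$. Hence $y\lesssim\delta^2e^{-ct}+y_*$.

In both cases $\int(\|h\|_{s_0}+\iota\sigma^2)\,dt\lesssim\delta+\sigma$ over the stated range of times. Then (14) gives $(h,h)_s\le2\delta^2$, which closes the bootstrap. ∎

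## D The Gaussian Kernel at Late Times

Let $R(t)=\sqrt{\log(e+t)}$.

**Proposition 12.** *Take the Gaussian kernel and an integer $m\ge s_0+8$. There is $\nu>0$ such that, for small $\sigma$, if $\varepsilon=\|h_0\|_m\le\sigma^\nu$, then the solution stays admissible and*
$$
\|h_t\|_j\le\sigma^{-\nu}\varepsilon\,R(t)^{j-m+4}\qquad(0\le j\le m,\ t\ge0).
$$

*Proof.* We write $\lessapprox$ for an inequality up to a factor $C\sigma^{-C}$, with $C$ independent of $\nu$. We may assume $\varepsilon>0$.

**Step 1: a change of unknown.** Set
$$
\Pi_qv=v-wp\,\frac{\int v}{\int wp},\qquad f=\Pi_q(wh),\qquad u=Kf.
$$
Then $f$ and $u$ have mean zero, and $h=f/w-p\int f/w$. Since $\Gamma=\nabla K$ and $(\Gamma-bK)(wp)=0$, formula (2) becomes $V=-a(\nabla u-bu)$. Differentiating $f$ and applying $\Pi_q$ gives $\partial_tf=-B_qu$, where
$$
B_qu=-\Pi_q\Big(w-\frac{\theta f}{Kq}K\Big)\nabla\cdot\big(qa(\nabla u-bu)\big).
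$$
Write $B=B_p$ and $F=(B-B_q)u$, so that $\partial_tf=-BKf+F$.

Assume $\|h\|_{s_0}$ is small. As in Lemma 7(ii), the coefficients of $B_q$ differ from those of $B$ by $O(\|h\|_{j+1})$ in $H^j$ for $j\ge s_0-1$. Hence
$$
\|F\|_{-1}\lesssim\|h\|_{s_0}\|u\|_1,\qquad\|F\|_{m-2}\lesssim\|h\|_{s_0}\|u\|_m+\|h\|_m\|u\|_{s_0}.\tag{16}
$$
Since $\|Kv\|_{m+2}\lesssim\sigma^{-2}\|v\|_m$, we also have $\|a\|_{m+1}+\|b\|_{m+1}\lesssim\sigma^{-2}(1+\|h\|_m)$. Then (10) gives
$$
\tfrac d{dt}\|h\|_m\lesssim\|V\|_n\|h\|_m+\|V\|_{m+1}\lesssim\sigma^{-2}\big(\|u\|_{s_0}\|h\|_m+\|u\|_{m+2}\big).\tag{17}
$$

**Step 2: a coercive form.** In Steps 2 and 3, all functions have mean zero. As $\sigma\to0$, $B$ converges in operator norm from $H^{j+2}$ to $H^j$ to
$$
B_0=-JL_0J^{-1},\qquad Jh=p^{-\theta}h-p^{1-\theta}\frac{\int p^{-\theta}h}{\int p^{1-\theta}}.
$$
The map $J$ is an isomorphism of every $H^j$. So for small $\sigma$, the inverse $B^{-1}:H^j\to H^{j+2}$ is uniformly bounded for $-1\le j\le m$.

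The principal part of $B_0$ is $-\Delta$. Thus $\langle v,B_0v\rangle\ge\frac12\|v\|_1^2-C_1\|Pv\|_0^2$ for suitable $P$ and $C_1$. Let $\mathcal Q$ now denote $C_1$ times the form (13), with $-B_0$ in place of $L_0$. Then
$$
\mathfrak b(v,v')=\langle v,Bv'\rangle+\mathcal Q(v,KBv')
$$
is bounded and coercive on $H^1$ at $\sigma=0$. It remains so, uniformly, for small $\sigma$, because $KB\to B_0$ from $H^1$ to $H^{-3}$.

**Step 3: an energy built from $K^{-1}$.** We claim that
$$
\int_0^t\|e^{-\tau BK}g\|_{-1}^2\,d\tau\lesssim(1+t)R(t)^{2-2m}\|g\|_{m-2}^2.\tag{18}
$$
The argument is a version of the classical regret bound for monotone operators. Let $\psi_\tau=B^{-1}e^{-\tau BK}g$, so that $\dot\psi=-KB\psi$. Let $\psi^>$ be the part of $\psi_0$ at frequencies above $R=R(t)$, and put $\chi=\psi-\psi^>$. Since $\chi_0$ is a trigonometric polynomial and $\dot\chi=-KB\psi$, the function $K^{-1}\chi$ is well defined. We compute
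$$
\tfrac12\tfrac d{d\tau}\big(\langle\chi,K^{-1}\chi\rangle+\mathcal Q(\chi,\chi)\big)=-\mathfrak b(\psi-\psi^>,\psi)\le-c\|\psi\|_1^2+C\|\psi^>\|_1^2.
$$
Integrating gives $\int_0^t\|\psi\|_1^2\lesssim(e^{R^2/2}+tR^{2-2m})\|\psi_0\|_m^2$. As $e^{R^2/2}=\sqrt{e+t}$, this proves (18).

Fix a small $\delta_1$, independent of $\sigma$. Consider any interval $[0,T]$ on which
$$
\|h\|_{s_0}\le\delta_1,\qquad\int_0^T\|F\|_{m-2}\,dt\le\varepsilon.\tag{19}
$$
We have $\|f_0\|_{m-2}\lesssim\varepsilon$. Duhamel's formula, Minkowski's inequality and (18) give, for $t\le T$,
$$
\int_0^t\|f\|_{-1}^2\,d\tau\lesssim\varepsilon^2(1+t)R(t)^{2-2m}.\tag{20}
$$

**Step 4: an energy built from $K$.** Let $E=\langle f,u\rangle+\mathcal Q(u,u)$, so that $0\le E\lesssim\|f\|_{-1}\|u\|_1$. By (16),
$$
\tfrac12E'=-\mathfrak b(u,u)+O(\|u\|_1\|F\|_{-1})\le-c\|u\|_1^2.
$$
Therefore $((1+t)^2E)'\le C\|f\|_{-1}^2-c(1+t)^2\|u\|_1^2$. It follows that $\int_0^t(1+\tau)^2\|u\|_1^2\,d\tau$ obeys the bound in (20) too.

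For $i\ge1$, let $I_i=[2^{i-1}-1,2^i-1]\cap[0,T]$. On $I_i$ we have $R(t)\asymp R_i:=\sqrt i$. By Cauchy–Schwarz,
$$
\int_{I_i}\big(\|u\|_1+2^{-i}\|f\|_{-1}\big)\,dt\lesssim\varepsilon R_i^{1-m}.\tag{21}
$$
Splitting $u=Kf$ at frequency $2R_i/\sigma$ gives
$$
\|u\|_j\lesssim(R_i/\sigma)^{j-1}\|u\|_1+\sigma^{-j-1}e^{-i}\|f\|_{-1}.
$$
Consequently
$$
\int_{I_i}\|u\|_j\,dt\lessapprox\varepsilon R_i^{j-m}\qquad(1\le j\le m+2).\tag{22}
$$

**Step 5: closing the bootstrap.** If $\nu$ is large, (22) gives $\sigma^{-2}\int_0^T\|u\|_{s_0}\le1$. Then (17) and (22) yield $\|h_t\|_m\lessapprox\varepsilon R(t)^4$.

Next, $\|\partial_tf\|_{-1}\lesssim\|u\|_1$. Compare $f_t$ with its average over $[t/2,t]$, or with $f_0$ if $t\le1$. By (20) and (21),
$$
\|h_t\|_{-1}\lesssim\|f_t\|_{-1}\lesssim\varepsilon R(t)^{1-m}.
$$
Interpolation gives $\|h_t\|_j\lessapprox\varepsilon R(t)^{j-m+4}$. Inserting this and (22) in (16),
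$$
\int_0^T\|F\|_{m-2}\,dt\lessapprox\varepsilon^2\sum_iR_i^{s_0-m+4}\lesssim\varepsilon^2.
$$
For $\nu$ large and $\sigma$ small, both bounds in (19) improve by a factor of two. They therefore hold for all $T$. ∎

**Proof of Theorems 1 and 2.** Let $j=N+s_0$, so that $H^j\subset C^N$, and let $m=j+2N+8$. Take $\nu$ from Proposition 12, or $\nu=0$ for the Laplace kernel. Choose $s\ge4s_0$ with
$$
s/2\ge\max\{m,\ \nu+N+1,\ N(d+1)\}.
$$
By Lemma 8 and (12), there is a fixed $T$ such that, for small $\sigma$, $q$ is bounded in $H^s$ on $[0,T]$ and Proposition 11 applies from time $T$. Interpolation gives $\|h\|_m\lesssim\|h\|_0^{1/2}$. This proves Theorem 1 for the Laplace kernel.

For the Gaussian kernel it gives $\|h_t\|_m\lesssim e^{-ct}+\sigma^{\nu+N+1}$ up to $t_1=T+1/\sigma$. Proposition 12 then applies from $t_1$ and gives
$$
\|h_t\|_j\lesssim\sigma^{N+1}\ell(t-t_1)^{-N}\qquad(t\ge t_1).
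$$
Since $\ell(t)\lesssim\ell(t_1)\ell(t-t_1)$ and $\sigma\ell(t_1)^N\lesssim1$, Theorem 1 follows on both time ranges.

In all cases the solution is admissible for all time, so Lemma 8 gives $\sup_t\|q_t-\rho_t\|_{-1}\lesssim\sigma^2$. For densities bounded below, $W_2(q,\rho)\lesssim\|q-\rho\|_{-1}$, by the Benamou–Brenier formula along the segment joining them. This proves Theorem 2. ∎

## E Proof of Theorem 3

Write $V^{\rm lin}[e](x)=\int H(x,y)\,e(dy)$. Small displacements $v$ of the target's particles evolve under the operator
$$
\mathcal Jv(x)=\int(v(y)\cdot\nabla_y)H(x,y)\,p(dy).
$$
Its kernel is bounded, so it is compact on $L^2(p;\mathbb C^d)$. Call $p$ *unstable* if $\mathcal J$ has an eigenvalue with positive real part. We first construct unstable targets and then show that generic trajectories do not converge to them.

### E.1 An unstable configuration of atoms

Work on the line with unit bandwidth and the unscaled mean shift. Let $k(x)=e^{-x^2/2}$ or $e^{-|x|}$, with the convention $k'(0)=0$. For $\pi=\sum_jm_j\delta_{y_j}$, put
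$$
g(y)=-\theta\,\frac{\sum_jm_jk'(y-y_j)}{\sum_jm_jk(y-y_j)},\qquad\bar y(x)=\frac{\sum_jm_j\bar w(y_j)k(x-y_j)\,y_j}{\sum_jm_j\bar w(y_j)k(x-y_j)}.
$$
Here $H(x,y)=-\bar a(x)(y-\bar y(x))k(x-y)\bar w(y)$. The operator becomes the matrix $(\mathcal J_\pi)_{ij}=-\bar a(y_i)S_{ij}\bar w(y_j)m_j$, where
$$
S_{ij}=k(y_i-y_j)+\big(y_j-\bar y(y_i)\big)\big(g(y_j)k(y_i-y_j)-k'(y_i-y_j)\big).
$$
If $\det S<0$ and all masses are positive, the characteristic polynomial $\det(\mu I-\mathcal J_\pi)$ is negative at $\mu=0$, so it has a positive root. The matrix $S$ is continuous in the masses. It therefore suffices to obtain $\det S<0$ with some masses equal to zero.

Place heavy atoms at $\pm D$ and atoms of mass zero in $[-1,1]$. As $D\to\infty$, all entries of $S$ are $O(D^2)$. The heavy rows and columns differ from those of the identity by exponentially small terms. Hence $\det S=\det S_{\rm light}+o(1)$.

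*Case $\theta=0$.* Take equal heavy masses and light atoms at $\pm1$. Then $\bar y(1)=-\bar y(-1)$ equals $D\tanh D$ (Gaussian) or $D\tanh1$ (Laplace). The diagonal entries of $S_{\rm light}$ are $1$. Both off-diagonal entries equal $k(2)+(1+\bar y(1))k'(2)$, which tends to $-\infty$. So $\det S\to-\infty$.

*Case $\theta=1/2$.* Put mass $3/4$ at $-D$ and $1/4$ at $D$. Take one light atom at the point $y\in(0,1)$ where $k(D-y)=2k(D+y)$. Then $g(y)$ equals $D/10+y/2$ (Gaussian) or $1/10$ (Laplace). Up to a vanishing error, the weight $\bar w$ replaces the heavy masses by their square roots, so
$$
\frac{\bar y(y)}D\to\frac{2-\sqrt3}{2+\sqrt3}>0.
$$
Thus $S_{\rm light}=1+(y-\bar y(y))g(y)\to-\infty$.

In each case, fix a probability measure $\pi$ for which $\mathcal J_\pi$ has a positive eigenvalue.

### E.2 Smooth unstable targets

Take independent random variables $X,Y,\zeta$ on a probability space $\Omega$. Here $X$ has a finitely supported law in $O$, $Y\sim\pi$, and $\zeta$ has a smooth compactly supported density on $\mathbb R^d$. Let $p_\sigma$ be the law of
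$$
X_\sigma=X+\sigma\,(Y+\sigma^2\zeta_1,\ \sigma\zeta_2,\dots,\sigma\zeta_d).
$$
It has a smooth density and lies in $O$ for small $\sigma$.

The nonzero eigenvalues of $\kappa\sigma^2\mathcal J$ are those of the operator on $L^2(\Omega;\mathbb C^d)$ with kernel $\kappa\sigma^2\nabla_yH(X_\sigma,X_\sigma')$, where the prime marks the second argument. The fields are unchanged when $k$, or both measures, are multiplied by a constant. We may therefore drop the normalization of $k_\sigma$ and measure lengths in units of $\sigma$.

As $\sigma\to0$, interactions between distinct values of $X$, and with periodic images, vanish. All denominators stay bounded below. The kernel is bounded and converges almost everywhere. The only discontinuous term is the gradient of the Laplace kernel between points with the same $(X,Y)$. Since $d\ge2$, it converges almost surely to a vector orthogonal to $e_1$, in agreement with the convention $k'(0)=0$.

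By dominated convergence, the operators converge in Hilbert–Schmidt norm. The limit maps $v(Y)e_1$ to $(\mathcal J_\pi v)(Y)e_1$, so it has a positive eigenvalue. A sufficiently small compact perturbation of a compact operator has an eigenvalue near any given nonzero one (Kato, 1976, IV.3.5). Hence $p_\sigma$ is unstable for all small $\sigma$.

Now fix $\sigma$. Viewed on $L^2(dx)$, the operator $\mathcal J$ has the same nonzero eigenvalues and depends continuously on $p$ in the uniform norm. So every $p\in\mathcal D$ uniformly close to $p_\sigma$ is unstable and lies in $O$. These targets form a nonempty open set.

### E.3 Generic trajectories do not converge

Fix an unstable $p\in\mathcal D$. Constants may now depend on $\sigma$. Define
$$
\mathcal Hv(y)=\int v(x)\cdot H(x,y)\,p(x)\,dx,\qquad\mathcal A=\mathcal H\nabla.
$$
The kernels of $K$ and $\Gamma$ have integrable gradients. So $\mathcal H$ is compact from $L^\infty$ to $C^1$ and from $C^1$ to $C^2$, and $\mathcal A$ is compact on $C^2$ modulo constants.

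The transpose of $\mathcal J$ is $\nabla\mathcal H$. It has an eigenfunction $v$ whose eigenvalue has positive real part, and $v$ is bounded because the kernel is. Since $v$ is a multiple of $\nabla\mathcal Hv$, it is continuous. The second derivatives of both kernels are finite measures, so $\phi_*=\mathcal Hv\in C^2$. This is a nonconstant eigenfunction of $\mathcal A$ with the same eigenvalue.

Let $q$ and $\tilde q$ be two solutions within $W_1$-distance $\varepsilon_*$ of $p$, and put $e=\tilde q-q$. Write $|e|=W_1(q,\tilde q)$, and let $|e|_*$ be the norm dual to $C^2$. Below, $o(1)$ tends to zero with $\varepsilon_*$.

**Lemma 13.** *For every $\gamma>0$ there is $C_\gamma$ such that, for almost every $t$,*
$$
|\dot e-\mathcal A^*e|_*\le o(1)|e|,\qquad\tfrac d{dt}|e|\le(\gamma+o(1))|e|+C_\gamma|e|_*.
$$

*Proof.* Split each periodized kernel into a smooth part and a remainder supported in a ball of radius $\eta$, with Lipschitz constant bounded independently of $\eta$. The measures $p,q,\tilde q$ give mass at most $C\eta^d+o(1)$ to any such ball. Convolving a remainder with a signed measure dominated by $p+q+\tilde q$ therefore gives a function of $C^1$ norm at most $C\eta^d+o(1)$. Since $\eta$ is arbitrary,
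$$
\|K(\psi(q-p))\|_{C^1}+\|\Gamma(\psi(q-p))\|_{C^1}=o(1)\tag{23}
$$
uniformly over bounded sets of Lipschitz functions $\psi$. The same holds for $\tilde q$. In particular $\|w_q-\bar w\|_{C^1}=o(1)$, and $\|V_q\|_{C^1}=o(1)$ by (2).

We next show that
$$
\|V_{\tilde q}-V_q-V^{\rm lin}[e]\|_\infty\le o(1)|e|.\tag{24}
$$
In (2), the changes in $a$ and $b$ are $O(|e|)$, and they multiply terms that are $o(1)$. Also
$$
w_{\tilde q}(\tilde q-p)-w_q(q-p)=\bar we+(w_{\tilde q}-\bar w)e+\psi\,(Ke)(q-p),
$$
with $\psi$ in a bounded set of Lipschitz functions. The second term contributes $o(1)|e|$. So does the third, by (23) and the identity
$$
K\big(\psi\,(Ke)(q-p)\big)(x)=\big\langle e,\,K\big(k^{\rm per}_\sigma(x-\cdot)\,\psi\,(q-p)\big)\big\rangle,
$$
together with its analogue for $\Gamma$. This proves (24).

For $\|\phi\|_{C^2}\le1$,
$$
\tfrac d{dt}\langle e,\phi\rangle=\langle e,V_q\cdot\nabla\phi\rangle+\langle\tilde q,(V_{\tilde q}-V_q)\cdot\nabla\phi\rangle.
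$$
The first term is $o(1)|e|$. In the second, use (24), move the convolutions off $e$, and replace $\tilde q$ by $p$ using (23). The result is $\langle e,\mathcal A\phi\rangle+o(1)|e|$, which is the first claim.

For the second claim, transport an optimal coupling along the two flows:
$$
\tfrac d{dt}|e|\le\|\nabla V_q\|_\infty|e|+\int|V_{\tilde q}-V_q|\,d\tilde q\le o(1)|e|+\int|V^{\rm lin}[e]|\,d\tilde q.
$$
The smooth parts of the kernels contribute at most $C_\eta|e|_*$ to the last integral. By duality, the remainders contribute at most $(C\eta^d+o(1))|e|$. Choose $\eta$ small. ∎

We finish with a classical invariant-cone argument. As $\mathcal A^*$ is compact, there are $0<\gamma_-<\gamma_+$ such that its spectrum avoids the strip $\gamma_-\le\operatorname{Re}\mu\le\gamma_+$, and the eigenvalue of $\phi_*$ lies to the right of it. Split $e=e^++e^-$ accordingly. Use the equivalent norms
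$$
x_+=\sup_{\tau\ge0}e^{\gamma_+\tau}|\exp(-\tau\mathcal A^*)e^+|_*,\qquad x_-=\sup_{\tau\ge0}e^{-\gamma_-\tau}|\exp(\tau\mathcal A^*)e^-|_*.
$$
For small $\varepsilon_*$, Lemma 13 gives
$$
x_+'\ge\gamma_+x_+-o(1)|e|,\qquad x_-'\le\gamma_-x_-+o(1)|e|,\qquad|e|'\le\tfrac12\gamma_-|e|+C(x_++x_-).
$$
Let $\delta=(\gamma_+-\gamma_-)/2$ and $y=x_-+(\delta/C)|e|$. Then $y'\le(\gamma_-+\delta)y+\delta x_+$ for small $\varepsilon_*$. The ratio $\varrho=y/x_+$ therefore satisfies
$$
\varrho'\le-\delta\varrho+\delta+o(1)\varrho^2.
$$

Choose a smooth real mean-zero $g$ with $\langle g,\phi_*\rangle\ne0$. Then $g^+\ne0$, and we may set $\varrho_*=\varrho(g)+2$. For small $\varepsilon_*$, the region $\varrho\le\varrho_*$ is forward invariant, and $x_+'\ge\gamma_-x_+$ in it. But $x_+$ is bounded. So two solutions whose initial data differ by a nonzero multiple of $g$ cannot both stay within $\varepsilon_*$ of $p$ forever.

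The closed set
$$
\{q_0\in\mathcal D:\ W_1(q_t,p)\le\varepsilon_*\text{ for all }t\ge0\}
$$
therefore has empty interior. Its preimages under the integer-time maps are also closed and nowhere dense, because these maps are homeomorphisms. Their union is meagre, and every $q_0$ outside it satisfies $\limsup_{t\to\infty}W_1(q_t,p)\ge\varepsilon_*$. ∎
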